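# Learning Weakly Connected Dominating Sets and Other Covers from One Bit per Stage with Logarithmic Approximate Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly connected dominating set (WCDS) of a graph is a set of vertices whose incident edges connect the whole graph. We study a learner that deploys a feasible subset of $n$ elements in each of $T$ stages. The element weights are unknown, nonnegative and of total at most 1, and they may change arbitrarily. The only feedback is one random bit whose mean is the weight of the deployed set. For learners that use an $\alpha$-approximation algorithm as an oracle, the known general bounds on the cost in excess of $\alpha$ times the best fixed solution grow as $T^{2/3}$. We reduce the expected excess to $O(n^4\log nT)$, in expected polynomial time, for every fixed $\alpha>1$ and every problem whose feasible sets are closed under supersets. For the WCDS problem with maximum degree $\Delta$, we attain the factor $(1+\varepsilon)(1+\ln\Delta)$ with excess $O(n^2\log nT)$ for fixed $\Delta$ and $\varepsilon$. An excess of order $n^2$ is necessary even with unlimited computation. Without closure under supersets, we show that the exponent $2/3$ is optimal for learners that make polynomially many calls to an oracle for nonnegative weights.

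*Keywords:* Weakly connected dominating set; stochastic graph; learning automata; bandit feedback; approximation oracle.

## 1. Introduction

Weakly connected dominating sets are used to choose the cluster-heads of wireless ad hoc networks. Dunbar et al. [2] proved that finding a smallest one is NP-hard, and Chen and Liestman [3] applied them to clustering. When the vertex weights are known, the greedy algorithm of Wolsey [4] finds a WCDS within the factor $H(\Delta)=1+\frac12+\dots+\frac1\Delta$ of the optimum.

Akbari Torkestani and Meybodi [1] argued that the weights in such networks are unknown and vary with time. Their algorithms assign a learning automaton to each vertex and construct one WCDS per stage. The automata then receive a common binary response derived from its total weight. The aim is to find a light WCDS after few observations. Their analysis concerns the limit of infinitely many stages, and the number of observations is studied by simulation.

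Finite-time guarantees have been developed in the literature on bandits. Chen, Wang and Yuan [5] allow an approximation oracle, but assume stationary distributions and observe each chosen weight separately. Abernethy, Hazan and Rakhlin [6] and Ito et al. [7] observe only the total weight and obtain regret of order $\sqrt T$, up to logarithms. Their methods are efficient when the feasible region admits exact optimization.

Kakade, Kalai and Ligett [8] treated total-weight feedback with only an $\alpha$-approximation oracle. Given a barycentric spanner of the feasible sets, their learner pays $\alpha$ times the optimum plus a term of order $T^{2/3}$. This excess is called the $\alpha$-regret. Garber [9] and Hazan et al. [10] reduced the number of oracle calls and kept the exponent $2/3$. The same exponent occurs in the stochastic framework of Nie et al. [11]. To our knowledge, it has remained open whether the exponent can be lowered.

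This paper shows that the answer depends on a property of the WCDS problem: adding a vertex to a solution gives another solution. We call problems with this property *covering problems*. Other examples are set cover, connected domination, Steiner forest, multicut and feedback vertex set. With every feasible weight normalized to at most 1, we prove the following bounds on the expected cost.

- For every covering problem with an $\alpha$-approximation oracle, $\alpha>1$, the $\alpha$-regret is logarithmic in $T$ (Theorem 1).
- For the WCDS problem, the factor $(1+\varepsilon)H(\Delta)$ is attained with additive term $O(H(\Delta)\Delta^4\varepsilon^{-2}n^2\log nT)$ (Theorem 2). On trees of maximum degree 3, every learner needs an additive term $\Omega(\min\{T,n^2\})$, whatever its factor (Theorem 3).
- For general problems accessed through an oracle for nonnegative weights, polynomially many calls cannot give an exponent below $2/3$, even when a barycentric spanner is supplied (Theorem 4).

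Several tools come from earlier work. The update is mirror descent with a variant of the logarithmic barrier, which Foster et al. [12] used to obtain multiplicative guarantees for multi-armed bandits. The passage from an approximation algorithm to a distribution over solutions is due to Carr and Vempala [13], and related procedures appear in online learning in [8–10, 14]. Lemma 3 branches on one variable, as in lift-and-project [15]. The lower bounds use noise shared by all weights [16] and the trade-off caused by costly observations [17]. The idea of an oracle that conceals useful solutions appears in [8].

The new ingredient is the way of exploring. The learners of [8–10] explore with fixed sets, which may be expensive. Our learners find cheap solutions that omit an element, and measure its weight by adding it at random. The expected cost of this experiment is proportional to the cost of the current fractional solution.

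Section 2 gives the definitions, and Section 3 describes two algorithms. Section 4 proves their guarantees, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries and Definitions

Throughout, $V$ has $n\ge2$ elements, $\mathbf 1_S$ is the indicator vector of $S\subseteq V$, and $c(S)=\sum_{i\in S}c_i$. Numerical parameters of the algorithms are rational.

### 2.1. Dominating sets and covering families

A nonempty family $\mathcal F\subseteq2^V$ is a *covering family* if it is closed under supersets. An *$\alpha$-approximation oracle* takes a rational vector $c\ge0$ and returns $S\in\mathcal F$ with $c(S)\le\alpha\min_{X\in\mathcal F}c(X)$.

In a covering family, an element $i$ is *free* if $V\setminus\{i\}\in\mathcal F$, and *forced* otherwise. One oracle call with $c=\mathbf 1_{\{i\}}$ decides which case holds. We write $V_0$ for the set of free elements and ignore the trivial case $V_0=\emptyset$.

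A *submodular covering family of degree $\Delta$* has the form $\{S:f(S)=f(V)\}$. Here $f$ is an integer-valued, nondecreasing submodular function, given by an evaluation oracle, with $f(\emptyset)=0$ and $f(\{i\})\le\Delta$ for all $i$. Wolsey [4] proved that the greedy algorithm is an $H(\Delta)$-approximation oracle for such a family.

Let $G=(V,E)$ be connected with maximum degree $\Delta$, and let $E_S$ be the set of edges with an endpoint in $S$. The set $S$ is a WCDS if $(V,E_S)$ is connected. Taking $f(S)$ to be the rank of $E_S$ in the graphic matroid shows that the WCDSs form a submodular covering family of degree $\Delta$.

### 2.2. Stochastic graph and feedback

The learner knows the number $T$ of stages. At stage $t$, the environment chooses a vector $w_t\ge0$ with $w_t(S)\le1$ for all $S\in\mathcal F$. This choice may depend on earlier stages, but not on the learner's current random choices.

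The learner plays a set $S_t\in\mathcal F$ and pays $w_t(S_t)$. It observes only a bit $\beta_t$, which, conditionally on everything before it, equals 1 with probability $w_t(S_t)$. The value 1 is called a *penalty*. A learner that observes $w_t(S_t)$ can generate this bit itself. Put
$$C_T=\mathbb E\sum_{t=1}^Tw_t(S_t),\qquad L_T(X)=\mathbb E\sum_{t=1}^Tw_t(X).$$

A stochastic graph with bounded weights is, after scaling, the special case in which the vectors $w_t$ are independent with a common unknown distribution. We allow the weights of different vertices to be dependent.

### 2.3. Learning automata

Each free element $i$ has an automaton with state $z_i\in h\mathbb Z\cap[-2nT,2nT]$, initially 0. The mesh $h$ is the reciprocal of an integer and is fixed in Section 3. Define
$$r(z)=\frac1{2+|z|},\qquad y(z)=\begin{cases}r(z),&z\le0,\\1-r(z),&z\ge0.\end{cases}$$
Then $r=\min\{y,1-y\}$ and $y'(z)=r(z)^2$. Write $y_i=y(z_i)$ and $r_i=r(z_i)$. For forced elements, put $y_i=1$ and $r_i=0$. The vector $y$ is the learner's fractional solution.

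To *move by* $g\in\mathbb Q^{V_0}$ means to replace each $z_i$ by $z_i+g_i$, rounded to a nearest multiple of $h$ and clipped to $[-2nT,2nT]$. Vectors indexed by $V_0$ are extended by zero to $V$.

## 3. The Proposed Algorithms

Both algorithms apply to covering families and have parameters $\varepsilon,\delta\in(0,\frac12]$, $\lambda\ge1$, $M\ge1$ and $B\ge1/M$. The learning rate and the mesh are
$$a=\frac{\varepsilon}{8MB},\qquad h=\frac1{\lceil\max\{a^{-2},\,8n\delta^{-2}\}\rceil}.$$

A *design* at $y$ is a distribution of pairs $(S,J)$ with $S\in\mathcal F$ and $J\subseteq V_0\setminus S$, subject to three conditions. Given the pair, draw independent uniform signs $\sigma_i\in\{-1,1\}$ and put
$$\hat S=S\cup\{i\in J:\sigma_i=1\}.$$
This set is feasible because $\mathcal F$ is closed under supersets. The conditions are that, for every $j\in V$,
$$\Pr(j\in\hat S)\le\lambda y_j,\qquad \Pr(j\in J)=\frac{r_j}M,\qquad \mathbb E\big[|J|\,\mathbf 1\{j\in\hat S\}\big]\le By_j.\tag{1}$$

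A *correction* at $y$ is a nonnegative vector $c\in\mathbb Q^{V_0}$ such that
$$c\cdot r=1,\qquad c(X)\ge c\cdot y+\delta\quad\text{for all }X\in\mathcal F.\tag{2}$$

Each algorithm has a formation procedure that returns a design or a correction. Stage $t$ consists of the following steps.

**Step 1. Forming a feasible set.** Call the formation procedure. While it returns a correction $c$, move by $\delta c/2$ and call it again. When it returns a design, draw $S,J,\sigma$ and play $S_t=\hat S$.

**Step 2. Receiving the response.** Observe $\beta_t$.

**Step 3. Updating the automata.** If $\beta_t=1$, move by the vector with entries $-a\sigma_i/r_i$ for $i\in J$ and 0 elsewhere. Otherwise leave all states unchanged.

**Step 4. Stopping.** Stop after stage $T$. If a single solution is required, output $S_\tau$ for a uniformly random $\tau\in\{1,\dots,T\}$.

The formation procedures share a rounding step. Call a map $\phi:\mathcal F\to\mathbb Q^{V_0}$ *admissible* if there is a routine which, given a nonnegative $c\in\mathbb Q^{V_0}$, finds $S\in\mathcal F$ with
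$$c\cdot\phi(S)\le\min_{X\in\mathcal F}c(X).\tag{3}$$
For such a map, the procedure $\mathrm{Round}(\phi)$ of Appendix A returns either a correction or an explicitly listed distribution on $\mathcal F$ with
$$\mathbb E\,\phi_j(S)\le y_j+\delta r_j\qquad(j\in V_0).\tag{4}$$

The first algorithm applies to any covering family with an $\alpha$-approximation oracle, where $\alpha>1$. Put $\kappa=\min\{1,\alpha-1\}$.

> **Algorithm 1 (formation procedure).**
> Parameters: $\delta=\kappa/(4\alpha n)$, $\lambda=\alpha-(\alpha-1)/(2n)$, $M=2n/\kappa$, $B=\alpha$.
>
> 1. For $i\in V$ and $j\in V_0$, let $\phi^i_j(S)=\mathbf 1\{j\in S\}$ if $j=i$, and $\phi^i_j(S)=\mathbf 1\{j\in S\}/\alpha$ otherwise.
> 2. Run $\mathrm{Round}(\phi^i)$ for every $i$. If a correction is found, return it. Otherwise let $\pi_i$ be the resulting distributions.
> 3. Return this design. Draw $i\in V$ uniformly, and draw $S$ from $\pi_i$. If $i\notin S$, set $J=\{i\}$ with probability $\kappa r_i/(2\pi_i(i\notin S))$. In all other cases set $J=\emptyset$.

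Algorithm 1 tests at most one element per stage. For a submodular covering family of degree $\Delta$, many elements can be omitted from a cheap solution together, and the second algorithm tests them simultaneously. Call a free element $j$ *heavy* if $y_j\ge1/(8\Delta)$, and *light* otherwise.

> **Algorithm 2 (formation procedure).**
> Parameters: $\delta=\varepsilon$, $\lambda=(1+2\varepsilon)H(\Delta)$, $M=54\Delta^2/\varepsilon$, $B=\varepsilon n$, $\gamma=\varepsilon/(9\Delta)$.
>
> 1. For $j\in V_0$, let $\phi_j(S)=\mathbf 1\{j\in S\}/H(\Delta)$. Let $\psi_j(S)=\mathbf 1\{j\in S\}/(2\Delta)$ for light $j$, and $\psi_j(S)=1-3\Delta\,\mathbf 1\{j\notin S\}$ for heavy $j$.
> 2. Run $\mathrm{Round}(\phi)$ and $\mathrm{Round}(\psi)$. If a correction is found, return it. Otherwise let $\pi$ and $\pi'$ be the respective distributions.
> 3. Return this design. With probability $1-\gamma$, draw $S$ from $\pi$ and set $J=\emptyset$. With probability $\gamma$, draw $S$ from $\pi'$ and put each $j\notin S$ in $J$ independently with probability $r_j/(6\Delta\,\pi'(j\notin S))$.

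The next section verifies that these maps are admissible, that the stated probabilities are at most 1, and that (1) holds.

## 4. Convergence Results

This section proves the two upper bounds and derives their consequences for stationary and time-varying graphs. All constants in the $O$-notation are absolute.

**Theorem 1.** *Let $\mathcal F$ be a covering family with an $\alpha$-approximation oracle, where $\alpha>1$, and let $0<\varepsilon\le\frac12$. In the model of Section 2.2, Algorithm 1 satisfies, for every $X\in\mathcal F$,*
$$C_T\le(1+\varepsilon)\alpha L_T(X)+O\!\left(\frac{\alpha^2n^3\ln(nT)}{\kappa^2\varepsilon}\right).$$
*With $\varepsilon=(\alpha-1)/(2\alpha n)$, it satisfies*
$$C_T\le\alpha L_T(X)+O\!\left(\frac{\alpha^2n^4\ln(nT)}{\kappa^3}\right).$$
*The expected number of oracle calls and other operations is $T$ times a polynomial in $n$, $\log T$, $\alpha$, $1/\kappa$ and the encoding lengths of $\alpha$ and $\varepsilon$.*

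The proof has three parts. Lemma 1 bounds the effect of a move on a potential function. Lemma 2 deduces a cost bound for any formation procedure. Lemma 3 shows that the oracle can be made to lose no approximation factor on one chosen element, which makes it possible to test that element.

Fix $X\in\mathcal F$. Give weight $1/(2n)$ to each set $V\setminus\{i\}$ with $i\in V_0$, and the remaining weight to $V$. This defines a convex combination $y^\circ$ of feasible indicator vectors, with free coordinates $1-1/(2n)$. Put
$$u=(1-1/T)\mathbf 1_X+y^\circ/T.$$
The vector $u$ is also a convex combination of feasible indicator vectors, and
$$w_t\cdot u\le w_t(X)+1/T.\tag{5}$$
Its forced coordinates equal 1, and its free coordinates lie in $[\frac1{2nT},1-\frac1{2nT}]$. Hence, for $i\in V_0$, we have $u_i=y(\zeta_i)$ for some $\zeta_i$ with $2+|\zeta_i|\le2nT$. Define
$$\Phi(z)=\sum_{i\in V_0}\int_{\zeta_i}^{z_i}\big(y(s)-u_i\big)\,ds.$$

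**Lemma 1.** *We have $\Phi\ge0$ and $\Phi(0)\le n\ln(nT)$. If $|g_i|r_i\le\frac14$ for all $i$, then a move by $g$ increases $\Phi$ by at most*
$$g\cdot(y-u)+\sum_ig_i^2r_i^2+h\,|\{i:g_i\ne0\}|.$$

*Proof.* The $i$th summand is convex and has minimum 0 at $\zeta_i$. Between $0$ and $\zeta_i$ we have $|y(s)-u_i|\le r(s)$. Its value at 0 is therefore at most $\ln((2+|\zeta_i|)/2)\le\ln(nT)$.

For $s$ between $z_i$ and $z_i+g_i$, we have $2+|s|\ge3/(4r_i)$. The second derivative $r(s)^2$ is then at most $2r_i^2$, and Taylor's formula gives the first two terms. Each summand is 1-Lipschitz, so rounding adds at most $h$ per changed coordinate. Clipping moves $z_i$ toward $\zeta_i$ and cannot increase $\Phi$. ∎

**Lemma 2.** *Suppose the formation procedure always returns a design or a correction. Put $\eta=a/(2M)$ and*
$$A=\frac{n\ln(nT)}\eta=\frac{16M^2Bn\ln(nT)}\varepsilon.$$
*Then Step 1 always terminates, and*
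$$C_T\le(1+\varepsilon)\lambda\,\big(L_T(X)+1+A\big).$$
*The expected total number of corrections is $O((T+n\ln(nT))/\delta^2)$.*

*Proof.* By (2) and convexity, a correction satisfies $c\cdot(y-u)\le-\delta$. Also $c_ir_i\le1$ and $\sum_ic_i^2r_i^2\le1$. By Lemma 1, the move by $\delta c/2$ changes $\Phi$ by at most
$$-\delta^2/2+\delta^2/4+nh\le-\delta^2/8.$$
Since $\Phi\ge0$, Step 1 terminates.

Now condition on the history up to the return of the design at stage $t$, and on $w=w_t$. Given $(S,J)$ with $i\in J$, changing $\sigma_i$ from $-1$ to $1$ increases $w(\hat S)$ by $w_i$. Thus (1) gives
$$\mathbb E\big[\beta_t\sigma_i\mathbf 1\{i\in J\}\big]=\frac{w_ir_i}{2M},\qquad \mathbb E\big[\beta_t|J|\big]\le B\,w\cdot y.$$
The move in Step 3 has entries $g_i=-a\beta_t\sigma_i\mathbf 1\{i\in J\}/r_i$, so $\mathbb Eg_i=-\eta w_i$ for $i\in V_0$. Recall that $y_i=u_i$ on forced elements, that $a\le\frac14$, and that $h\le a^2$. By Lemma 1, the expected change of $\Phi$ in Step 3 is at most
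$$-\eta\,w\cdot(y-u)+2a^2B\,w\cdot y=\eta\big(w\cdot u-(1-\varepsilon/2)\,w\cdot y\big).\tag{6}$$

Let $y^t$ be the vector at which the design of stage $t$ is returned, and let $R$ be the total number of corrections. Summing all changes of $\Phi$ and using (5), we obtain
$$(1-\varepsilon/2)\,\mathbb E\sum_tw_t\cdot y^t+\frac{\delta^2}{8\eta}\,\mathbb ER\le L_T(X)+1+A.$$
The first condition in (1) gives $C_T\le\lambda\,\mathbb E\sum_tw_t\cdot y^t$. The cost bound follows from $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. The bound on $\mathbb ER$ follows from $L_T(X)\le T$ and $\eta\le1$. ∎

**Lemma 3.** *Each map $\phi^i$ of Algorithm 1 is admissible, with a routine that makes two oracle calls.*

*Proof.* Given $c$, call the oracle with $c_i$ replaced by 0, obtaining $S'$. Call it again with $c_i$ replaced by $\alpha c(V)+1$, obtaining $S''$. Let $Y$ minimize $c$ over $\mathcal F$.

If $i\in Y$, then
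$$c\cdot\phi^i(S')\le c_i+c(S'\setminus\{i\})/\alpha\le c_i+c(Y\setminus\{i\})=c(Y).$$
If $i\notin Y$, the modified weight of $S''$ is at most $\alpha c(Y)\le\alpha c(V)$. Hence $i\notin S''$ and $c\cdot\phi^i(S'')\le c(Y)$. In either case, the set with the smaller value of $c\cdot\phi^i$ satisfies (3). ∎

*Proof of Theorem 1.* Suppose no correction is returned. For a free element $i$, inequality (4) gives
$$\pi_i(i\notin S)\ge1-y_i-\delta r_i\ge r_i/2.$$
The probability in line 3 is therefore at most 1, and $\Pr(i\in J)=\kappa r_i/(2n)=r_i/M$.

Fix a free element $j$. If line 3 draws $i=j$, then $j\in\hat S$ with probability at most $(1+\delta+\kappa/4)y_j$. For any other $i$, this probability is at most $\alpha(1+\delta)y_j$. Averaging over $i$ gives
$$\frac{\Pr(j\in\hat S)}{y_j}\le(1+\delta)\Big(\alpha-\frac{\alpha-1}n\Big)+\frac\kappa{4n}\le\alpha-\frac{\alpha-1}n+\frac\kappa{2n}\le\lambda.$$
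For forced $j$ the same ratio is $1\le\lambda$. Since $|J|\le1$ and $\lambda\le B$, the last condition in (1) also holds.

Lemma 2 now gives the first bound. For $\varepsilon=(\alpha-1)/(2\alpha n)$ we have $\lambda=(1-\varepsilon)\alpha$, so $(1+\varepsilon)\lambda\le\alpha$. Moreover $1/\varepsilon\le4n/\kappa$. This gives the second bound.

All states have polynomial encoding length. The running time therefore follows from Lemma 6 in Appendix A and the bound on the number of corrections. ∎

For example, minimum-weight connected dominating set has a polynomial-time approximation scheme on unit disk graphs given by rational coordinates [18]. Theorem 1 turns it into a learner with any fixed factor above 1 and an additive term $O(n^4\log nT)$, with a constant depending on that factor.

The next theorem lowers the dependence on $n$ for the WCDS problem.

**Theorem 2.** *Let $\mathcal F$ be a submodular covering family of degree $\Delta$, for example the WCDSs of a connected graph of maximum degree $\Delta$. Let $0<\varepsilon\le\frac12$. In the model of Section 2.2, Algorithm 2 satisfies, for every $X\in\mathcal F$,*
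$$C_T\le(1+4\varepsilon)H(\Delta)\,L_T(X)+O\!\left(\frac{H(\Delta)\Delta^4n^2\ln(nT)}{\varepsilon^2}\right).$$
*Its expected running time is $T$ times a polynomial in $n$, $\Delta$, $\log T$, $1/\varepsilon$ and the encoding length of $\varepsilon$.*

The map $\phi$ of Algorithm 2 is admissible by Wolsey's theorem. The main step is to handle $\psi$, which asks for a cheap solution that also omits many heavy elements.

**Lemma 4.** *The map $\psi$ is admissible, with a polynomial-time routine.*

*Proof.* Let $W$ be the set of heavy elements, and let $c\ge0$ be given. Put $b_j=c_j$ for light $j$ and $b_j=0$ otherwise. For $i\in W$, put $s_i=2\Delta c_i$.

Start with the greedy solution $S$ for the weights $b$, and with $Q=\emptyset$. Process the elements $i\in W$ in nonincreasing order of $s_i$. At the turn of $i$, let
$$U_i=\{j\in V:b_j\le s_i\}\setminus(Q\cup\{i\}).$$
If $f(U_i\cup\{i\})>f(U_i)$, *reject* $i$. Otherwise add $i$ to $Q$ and delete it from $S$ if it is present. Then add elements of $U_i$ to $S$, each increasing $f(S)$, until $S$ is feasible again.

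This repair is possible. By submodularity, $i$ has marginal value 0 with respect to $(S\setminus\{i\})\cup U_i$, so that set is feasible. Consequently some element of $U_i$ has positive marginal value as long as $S$ is infeasible. Deleting $i$ lowered $f(S)$ by at most $\Delta$, so at most $\Delta$ elements are added, each of $b$-weight at most $s_i$.

The set $S$ stays disjoint from $Q$. At the end, for every $Y\in\mathcal F$,
$$b(S)\le H(\Delta)b(Y)+2\Delta^2c(Q)\le\Delta\,b(Y)+2\Delta^2c(Q).\tag{7}$$

We next bound the rejected elements outside $Y$. For $s>0$, put
$$Q_s=\{i\in Q:s_i\ge s\},\qquad R_s=\{i\in W\setminus(Q\cup Y):s_i\ge s\},\qquad U=\{j:b_j\le s\}\setminus Q_s.$$
We have $R_s\subseteq U$, because $b$ vanishes on $W$. For $i\in R_s$, every element placed in $Q$ before the turn of $i$ lies in $Q_s$. Hence $U\setminus\{i\}\subseteq U_i$.

Since $i$ was rejected, submodularity and integrality give $f(U)-f(U\setminus\{i\})\ge1$. Removing the elements of $R_s$ one at a time and using submodularity again, we get
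$$|R_s|\le f(U)-f(U\setminus R_s).$$
The set $U\setminus R_s$ contains all of $Y$ except its elements in $Q_s$ and its elements with $b_j>s$. Since $f(U)\le f(Y)$, it follows that
$$|R_s|\le\Delta\,|\{j\in Y:b_j>s\}|+\Delta\,|Q_s|.$$
Integrating over $s>0$ and dividing by $2\Delta$ gives $c(W\setminus(Q\cup Y))\le b(Y)/2+\Delta c(Q)$. Therefore
$$c(W\setminus Y)\le b(Y)/2+(\Delta+1)c(Q).\tag{8}$$

Finally, $Q\subseteq W\setminus S$ and $2\Delta\ge\Delta+1$. Using (7) and then (8),
$$c\cdot\psi(S)\le\frac{b(S)}{2\Delta}+c(W)-3\Delta c(Q)\le\frac{b(Y)}2+c(W)-2\Delta c(Q)\le b(Y)+c(W\cap Y)=c(Y).$$
This is (3). ∎

*Proof of Theorem 2.* Suppose no correction is returned. For light $j$, inequality (4) gives $\pi'(j\in S)\le4\Delta y_j\le\frac12$. For heavy $j$, it gives
$$\pi'(j\notin S)\ge\frac{1-y_j-\delta r_j}{3\Delta}\ge\frac{r_j}{6\Delta}.$$
The probabilities in line 3 are therefore at most 1, and $\Pr(j\in J)=\gamma r_j/(6\Delta)=r_j/M$.

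For heavy and forced elements, $1\le8\Delta y_j$. Hence $\pi'(j\in S)\le8\Delta y_j$ for every $j\in V$. Conditionally on the branch that uses $\pi'$, it follows that $\Pr(j\in\hat S)\le9\Delta y_j$. Over both branches,
$$\Pr(j\in\hat S)\le(1+\varepsilon)H(\Delta)y_j+9\gamma\Delta y_j\le\lambda y_j,\qquad \mathbb E\big[|J|\mathbf 1\{j\in\hat S\}\big]\le9\gamma\Delta ny_j=By_j.$$
Thus (1) holds. Apply Lemma 2 with $M^2B=O(\Delta^4n/\varepsilon)$ and $(1+\varepsilon)(1+2\varepsilon)\le1+4\varepsilon$. The running time follows as in Theorem 1. ∎

**Corollary 1.** *Consider a connected stochastic graph of maximum degree $\Delta$ whose total vertex weight is at most 1 almost surely. Let $\mu^*$ be the minimum expected weight of a WCDS. The output of Algorithm 2 after $T$ stages has expected weight at most*
$$(1+4\varepsilon)H(\Delta)\mu^*+O\!\left(\frac{H(\Delta)\Delta^4n^2\ln(nT)}{\varepsilon^2T}\right).$$

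*Proof.* The vector $w_t$ is independent of $S_t$, so the expected weight of $S_\tau$ is $C_T/T$. Apply Theorem 2 to an optimal WCDS. ∎

When the weights vary with time, the best solution may change as well. Restarting the automata gives a guarantee on every period, without knowledge of when the changes occur.

**Corollary 2.** *In either algorithm, reset all states to 0 after every $K$ penalties, where $K=\lceil4\lambda A/\varepsilon\rceil$. Then, for every fixed interval $I\subseteq\{1,\dots,T\}$ and every $X\in\mathcal F$,*
$$\mathbb E\sum_{t\in I}w_t(S_t)\le(1+2\varepsilon)\lambda\,\mathbb E\sum_{t\in I}w_t(X)+O(\lambda A/\varepsilon).$$

*Proof.* Let $t_0$ be the first stage of $I$ that directly follows a reset, with $t_0=\infty$ if there is none. Whether $t\ge t_0$ is determined before stage $t$. Hence expected cost equals the expected number of penalties on each of the two parts of $I$. The part before $t_0$ contains at most $K$ penalties.

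Let $C'$ be the expected cost of the remaining part. It starts with $\Phi\le n\ln(nT)$. Each reset raises $\Phi$ by at most $n\ln(nT)$, and the expected number of resets in this part is at most $C'/K$. Summing (6) over it gives
$$(1-\varepsilon/2)\frac{C'}\lambda\le\mathbb E\sum_{t\in I}w_t(X)+1+A+\frac{AC'}K.$$
Now use $A/K\le\varepsilon/(4\lambda)$ and $(1-3\varepsilon/4)^{-1}\le1+2\varepsilon$. ∎

## 5. Lower Bound Results

Both bounds in this section hold even if the learner observes $w_t(S_t)$ exactly. The vectors $w_t$ are independent and identically distributed, and some feasible set always has weight 0. No multiplicative factor can therefore absorb the learner's cost.

Let $g(s)=\sqrt2\sin(\pi s)$ on $[0,1]$ and $g(s)=0$ elsewhere. Let $\xi\in[1/e,1]$ be a random variable such that $-\ln\xi$ has density $g^2$. We use weights $w_t=\xi_t\mu$, where $\mu$ is fixed and the $\xi_t$ are independent copies of $\xi$. The *affinity* of two probability laws $P,P'$ is $\int\sqrt{dP\,dP'}$.

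**Lemma 5.** *(a) For $p,p'>0$, the laws of $\xi p$ and $\xi p'$ have affinity at least $1-\frac{\pi^2}2\ln^2(p/p')$.*

*(b) Run the same learner in two sequential experiments of bounded length. Suppose that, given a common history, the laws of the next observation always have affinity at least $1-\chi$, where $\chi\le1$. Suppose also that these laws differ at no more than $N$ steps along any history. Then the transcripts have total variation distance at most $\sqrt{2N\chi}$.*

*Proof.* For (a), take logarithms and put $s=\ln(p/p')$. The affinity is $1-\frac12\|g-g(\cdot-s)\|_2^2$, and $\|g-g(\cdot-s)\|_2\le|s|\,\|g'\|_2=\pi|s|$.

For (b), backward induction on the steps shows that the transcripts have affinity $\omega\ge(1-\chi)^N\ge1-N\chi$. By Cauchy–Schwarz, their total variation distance is at most $\sqrt{1-\omega^2}\le\sqrt{2N\chi}$. ∎

**Theorem 3.** *For every sufficiently large $m$, there is a tree with $n=3m$ vertices and maximum degree 3 with the following property. For every $T$ and every learner that plays WCDSs of this tree, there is a weight distribution with $\min_XL_T(X)=0$ and*
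$$C_T=\Omega(\min\{T,n^2\}).$$

*Proof.* Take a path $p_1\dots p_m$ and attach a path $p_iv_{i0}v_{i1}$ to each $p_i$. Every WCDS contains $v_{i0}$ or $v_{i1}$ for each $i$.

Choose $\theta\in\{0,1\}^m$ uniformly. Let $\mu$ equal $1/m$ on the vertices $v_{i,1-\theta_i}$ and 0 elsewhere. The vertices of weight 0 meet every edge, so they form a WCDS.

Put $N=\min\{T,\lfloor m^2/12800\rfloor\}$. Let $\vartheta(x)$ be $4\pi(x-\frac18)$ clipped to $[0,\pi/2]$. For the analysis, we interrupt the first $N$ stages as follows. When $S_t$ is played, an auxiliary coin ends the experiment with probability $\cos^2\vartheta(\mu(S_t))$. Otherwise the learner receives its usual observation. An interruption is certain if $\mu(S_t)\le\frac18$ and impossible if $\mu(S_t)\ge\frac14$.

Flipping one coordinate of $\theta$ changes every value $\mu(S)$ by at most $1/m$. The two resulting angles $\vartheta,\vartheta'$ differ by at most $4\pi/m$. If both angles are positive, both values of $\mu(S)$ exceed $\frac18$, so their logarithms differ by at most $8/m$. By Lemma 5(a), the outcomes of one stage have affinity at least
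$$\cos\vartheta\cos\vartheta'+\sin\vartheta\sin\vartheta'\Big(1-\frac{32\pi^2}{m^2}\Big)\ge1-\frac{40\pi^2}{m^2}\ge1-\frac{400}{m^2}.$$
By Lemma 5(b), the two transcripts have total variation distance at most $\frac14$. Every estimator based on the transcript therefore errs on each $\theta_i$ with probability at least $\frac38$.

Consider the following estimator. After an interruption, estimate each $\theta_i$ by an index $k$ for which $v_{ik}$ belongs to the last played set. That set has $\mu$-weight below $\frac14$, so at most a quarter of the estimates are wrong. If there is no interruption, guess uniformly.

If $P$ is the probability of an interruption, then $\frac38\le\frac P4+\frac{1-P}2$, which gives $P\le\frac12$. Without an interruption, each of the $N$ stages costs at least $1/(8e)$. The average of $C_T$ over $\theta$ is thus at least $N/(16e)$, and some $\theta$ attains this bound. ∎

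For fixed $\Delta\ge3$ and $\varepsilon$, and for $T\ge n^2$, the additive term of Theorem 2 is therefore optimal up to the factor $\ln(nT)$.

We now turn to families that are not closed under supersets. A *barycentric spanner* of $\mathcal F$ is a basis of its linear span, chosen from its indicator vectors, in which every member of $\mathcal F$ has coefficients in $[-1,1]$.

**Theorem 4.** *Let $n=4m$ with $m$ sufficiently large, and let $T\ge1$. Consider a learner that always plays feasible sets and whose only access to $\mathcal F$ is a barycentric spanner and an exact minimization oracle for nonnegative weights. Suppose its expected number of oracle calls is at most $2^{m/2}$ on every instance. Then there are a family $\mathcal F\subseteq2^V$, a spanner, an oracle and a weight distribution for which $\min_XL_T(X)=0$ and*
$$C_T=\Omega(T^{2/3}).$$

*Proof.* The ground set consists of $2m$ elements $v_{i0},v_{i1}$ with $1\le i\le m$, and one further element $e_v$ for each such element $v$. Let $\mathcal F_0$ consist of the *pairs* $\{v_{i0},v_{i1}\}$ and the *probes* $\{e_v\}$ and $\{e_v,v\}$. For uniformly random $\theta\in\{0,1\}^m$, put
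$$X_\theta=\{v_{i,\theta_i}:1\le i\le m\},\qquad\mathcal F=\mathcal F_0\cup\{X_\theta\}.$$
Since $\mathbf 1_{\{v\}}=\mathbf 1_{\{e_v,v\}}-\mathbf 1_{\{e_v\}}$, the $4m$ probes form a barycentric spanner that does not depend on $\theta$.

The oracle returns a minimum-weight member of $\mathcal F_0$, with a fixed rule for ties, unless $X_\theta$ is strictly lighter. In that case it returns $X_\theta$.

For a fixed query $c\ge0$, designate a heaviest element in each pair. If $X_\theta$ contains two designated elements, it weighs at least as much as the lightest pair. Hence
$$\Pr_\theta(\text{query }c\text{ returns }X_\theta)\le(m+1)2^{-m}.\tag{9}$$

Put $N=\lceil T^{2/3}\rceil$ and $\rho=1/(8\pi\sqrt N)$. Let $\mu$ equal $\frac12$ on every $e_v$, 0 on $X_\theta$, and $\rho$ on the remaining elements. All feasible sets have weight at most 1. Every pair has $\mu$-weight $\rho$, and every probe has $\mu$-weight $\frac12$ or $\frac12+\rho$.

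End the run at the first of these events:

1. The oracle returns $X_\theta$, or the learner plays a set outside $\mathcal F_0$.
2. The learner requests more than $8\cdot2^{m/2}$ oracle calls.
3. The learner has played $N$ probes or completed $T$ stages.

Call it a *discovery* if $X_\theta$ is returned or played. In the real experiment, event 1 is always a discovery, because the learner plays only feasible sets.

Compare this with a reference experiment in which every probe yields the observation $\xi_t/2$. Until a discovery, the reference run agrees with a run whose oracle uses only $\mathcal F_0$, and that run is independent of $\theta$. By (9) and a union bound, the reference probability of discovery is at most
$$(8\cdot2^{m/2}+1)(m+1)2^{-m}\le\tfrac18.$$

For each $\theta$, the two experiments differ only at probes. There Lemma 5(a) gives affinity at least $1-2\pi^2\rho^2$. By Lemma 5(b), their total variation distance is at most $2\pi\rho\sqrt N=\frac14$. Event 1 thus has real probability at most $\frac38$.

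Event 2 has probability at most $\frac18$ by Markov's inequality. So with probability at least $\frac12$ the run ends by event 3, and its cost is at least
$$\frac1e\min\{N/2,\;T\rho\}=\Omega(T^{2/3}).$$
Averaging over $\theta$ completes the proof. ∎

An exact oracle is an $\alpha$-approximation oracle for every $\alpha\ge1$. Taking $T$ to be a sufficiently large power of $n$ shows that, for any fixed $c>0$, no general oracle reduction with $\mathrm{poly}(n,T)$ calls has $\alpha$-regret $\mathrm{poly}(n)\,T^{2/3-c}$. The exponent in [8–10] is therefore optimal for such reductions.

## 6. Conclusion

For every covering problem, an $\alpha$-approximation algorithm with $\alpha>1$ yields a learner with the same factor and an expected additive cost that is polynomial in $n$ and logarithmic in $T$. One bit of feedback per stage suffices, and the bounded weights may vary arbitrarily. For weakly connected dominating sets in graphs of bounded degree, a factor arbitrarily close to the greedy factor is attained with a nearly optimal additive cost. For general problems in the oracle model, a cost of order $T^{2/3}$ cannot be avoided.

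Two questions remain. For black-box covering problems with fixed $\alpha$ and $\varepsilon$, our bounds on the additive term leave a gap between $n^2$ and $n^3$. In addition, our formation procedures are centralized, and we do not know a distributed procedure with the same guarantees.

## Appendix A: The Rounding Procedure

The following argument is that of Carr and Vempala [13], adapted to our normalization. It uses the ellipsoid method in this form [19, Chapter 6]. Given a separation oracle for a rational system of linear inequalities, the method either finds a point accepted by the oracle or produces an infeasible list of returned inequalities. Its running time is polynomial in the dimension and the maximum encoding length of an inequality.

**Lemma 6.** *For an admissible map $\phi$, one can find a correction or a distribution satisfying (4). The number of routine calls and other operations is polynomial in $n$ and the encoding lengths of $y$, $\delta$ and the values of $\phi$.*

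*Proof.* Apply the ellipsoid method to the following system in $c\in\mathbb R^{V_0}$:
$$c\ge0,\qquad c\cdot r=1,\qquad c\cdot(\phi(S)-y)\ge\delta\quad(S\in\mathcal F).$$
For a candidate $c$ that satisfies the first two conditions, call the routine in (3). If the returned set violates its inequality, supply that inequality to the ellipsoid method. Otherwise every $X\in\mathcal F$ satisfies
$$c(X)\ge c\cdot\phi(S)\ge c\cdot y+\delta,$$
so we stop and return the correction $c$.

If no correction is found, we obtain a polynomial-size list $\mathcal F'\subseteq\mathcal F$ such that
$$\min_{S\in\mathcal F'}c\cdot(\phi(S)-y)<\delta\qquad\text{for all }c\ge0\text{ with }c\cdot r=1.$$
By the minimax theorem, some distribution on $\mathcal F'$ satisfies $c\cdot(\mathbb E\phi(S)-y)\le\delta$ for all these $c$. Taking $c=\mathbf 1_{\{j\}}/r_j$ gives (4). The distribution is found by solving a linear program over $\mathcal F'$. ∎
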